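\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Hy}{\mathbb H}
\newcommand{\nuopt}{\nu_{\rm opt}}
\newcommand{\nuinv}{\nu_{\rm inv}}

\begin{document}

\title{Symmetry breaking for self-concordant barriers on convex cones}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The universal, canonical, and entropic barriers inherit all symmetries of the cone on which they are defined. We show that respecting the symmetries can be arbitrarily expensive. For every $\delta \in (0,1]$ and every large $n$ there is a regular convex cone in $\R^n$ which has a self-concordant barrier with parameter at most $2+\delta$, while every barrier which is invariant under its automorphisms has parameter at least $c\delta^2n^{1/3}$. Here $c > 0$ is an absolute constant, and $2$ is the least parameter a cone can have. Consequently, no construction of barriers which commutes with linear maps achieves a parameter that is bounded by a function of the optimal one. The examples are perturbations of the Lorentz cone with a free group of symmetries. The group is necessarily non-compact, since for compact groups averaging gives a dimension-free bound. The good barrier breaks the symmetry by the choice of a point at infinity of hyperbolic space, and is verified by means of projective self-concordance.
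\end{abstract}

\section{Introduction}

The iteration bounds of interior-point methods for conic programs are proportional to the square root of the parameter of the barrier on which they run \cite{NesNem94}. It is therefore a basic problem to find, for a given cone, a barrier whose parameter is as small as possible.

\begin{definition} \label{def:barrier}
Let $K \subset \R^n$, $n \geq 2$, be a regular convex cone, i.e., a closed pointed convex cone with non-empty interior $K^o$. A \emph{barrier} on $K$ with parameter $\nu$ is a $C^3$ function $F: K^o \to \R$ such that for all $z \in K^o$, $h \in \R^n$, $t > 0$
\begin{itemize}
\item[(1)] $F''(z) \succ 0$,
\item[(2)] $F$ tends to $+\infty$ at every point of $\partial K$,
\item[(3)] $|F'''(z)[h,h,h]| \leq 2(F''(z)[h,h])^{3/2}$,
\item[(4)] $F(tz) = F(z) - \nu\log t$.
\end{itemize}
The infimum of the parameters of all barriers on $K$ is denoted by $\nuopt(K)$.
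\end{definition}

\begin{definition}
Let ${\cal G}$ be a group of linear automorphisms of $K$. A barrier $F$ is \emph{${\cal G}$-invariant} if $F \circ g - F$ is a constant function for every $g \in {\cal G}$. The infimum of the parameters of such barriers is denoted by $\nu_{\cal G}(K)$, and by $\nuinv(K)$ if ${\cal G}$ is the full automorphism group.
\end{definition}

Three classical constructions apply to every cone. They yield the universal \cite{NesNem94,LeeYue21}, the canonical \cite{Hildebrand14,Fox15}, and the entropic barrier \cite{BubeckEldan19}. All three are invariant and have parameter at most $n$. Together with the general lower bound $2$ \cite{Hildebrand22}, which is attained on the Lorentz cone, this gives
\[ 2 \leq \nuopt(K) \leq \nuinv(K) \leq n.
\]
The known optimal barriers on the symmetric cones \cite{GulerTuncel98}, on the epigraph of the $\infty$-norm \cite{Hildebrand13}, and on the three-dimensional power cones \cite{ZhangFuDai26} are invariant as well. One is led to ask whether the search for a good barrier can always be confined to invariant ones, and whether some general construction comes close to $\nuopt(K)$ on every cone.

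The first question was raised by Bubeck, Cohen, Lee, and Li \cite[Section 4]{BCLL18}. Having proven a lower bound for symmetric barriers on the $\ell_p$ ball, they suggested that there might be a general reason for the optimal barrier of a symmetric body to be symmetric. The obvious argument fails because an average of barriers need not satisfy condition (3). Hildebrand \cite[Outlook]{Hildebrand22} observed that the failure is limited: a convex combination of barriers with parameter $\nu$ becomes a barrier after multiplication by a factor which depends on $\nu$ only. The resulting convex relaxation is studied in \cite{PirauHildebrand25}. For compact groups this observation gives $\nu_{\cal G} \leq \nuopt^3$ in every dimension, see Lemma \ref{lem:compact} below. We are not aware of any earlier example of a cone with $\nuinv > \nuopt$.

Our main result is that in general $\nuinv$ is not bounded by any function of $\nuopt$.

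\begin{theorem} \label{thm:main}
There exist absolute constants $c,C,n_0 > 0$ with the following property. For every $n \geq n_0$ and every $\delta \in (0,n]$ there is a regular convex cone $K \subset \R^n$ such that
\[ \nuopt(K) \leq 2+\delta, \qquad \nuinv(K) \geq c\,\Theta, \qquad \mbox{where} \quad \Theta = \min(\delta^2,\delta^{2/3})\,n^{1/3}.
\]
More precisely, $K$ has a finitely generated free group ${\cal G}$ of automorphisms for which $c\,\Theta \leq \nu_{\cal G}(K) \leq C(1+\Theta)$.
\end{theorem}

For $\delta = 1$ we obtain cones with $\nuopt \leq 3$ and $\nuinv \geq cn^{1/3}$. For $\delta = n^{-1/12}$ the optimal parameter tends to $2$ and the invariant one still tends to infinity. Automorphisms of a cone act on its compact sections by projective maps. The theorem hence also says that a convex body may carry a projectively self-concordant barrier in the sense of \cite{Hildebrand22} with arbitrarily small parameter, although all those which respect its projective symmetries have a large one.

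The second question has a negative answer too. Call a rule $K \mapsto F_K$ which assigns a barrier to every regular convex cone in $\R^n$ \emph{natural} if $F_{gK} \circ g - F_K$ is constant for all $K$ and all $g \in GL(n,\R)$. This covers the three constructions above, also when each barrier is rescaled in the best possible way.

\begin{corollary} \label{cor:natural}
Let $n \geq n_0$ and $\delta \in (0,1]$. For every natural rule there is a cone $K \subset \R^n$ with $\nuopt(K) \leq 2+\delta$ on which $F_K$ has parameter at least $c\delta^2n^{1/3}$, with an absolute constant $c > 0$. If the parameter of $F_K$ is lower semi-continuous in $K$ with respect to Hausdorff convergence of compact sections, then $K$ can be chosen with $C^{\infty}$ boundary away from the origin.
\end{corollary}

Let us describe the idea of the proof. A function $a$ on the hyperbolic space of dimension $k = n-2$ defines a perturbation $K_a$ of the Lorentz cone. Isometries which change $a$ by an additive constant extend to automorphisms of $K_a$. A barrier with small parameter on $K_a$ amounts, roughly, to an approximation of $a$ with small third derivative. Such an approximation is easy to obtain by flowing towards a point at infinity, because this flow contracts all directions but one. However, the point has to be chosen. We construct a group for which every approximation that transforms in the same way as $a$ has a third derivative about $\sqrt{k}$ times larger than the Lipschitz constant of $a$.

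In Section \ref{sec:projective} we recall projective self-concordance and treat compact groups. In Section \ref{sec:smoothing} we introduce two smoothing procedures on hyperbolic space, one which breaks the symmetry and one which preserves it. In Section \ref{sec:construction} we use the first to construct barriers on the cones $K_a$. In Section \ref{sec:group} we construct the group, and use the second to obtain the function $a$. In Section \ref{sec:lower} we prove the lower bound for invariant barriers and deduce Theorem \ref{thm:main} and Corollary \ref{cor:natural}. Section \ref{sec:outlook} lists what remains open.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences. The constants in the $O$-notation are absolute too. In particular, none of them depends on the dimension.

\section{Projective self-concordance and averaging} \label{sec:projective}

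We use the following standard properties of a barrier $F$ with parameter $\nu$ \cite[Sections 2.1, 2.3]{NesNem94}. Put $\|h\|_z = (F''(z)[h,h])^{1/2}$. Then $z + h \in K$ whenever $\|h\|_z \leq 1$, and
\begin{equation} \label{standard}
F'(z)[z] = -\nu, \qquad F''(z)[z,z] = \nu, \qquad \|w\|_z \leq -F'(z)[w] \quad \forall\ w \in K.
\end{equation}

Self-concordance will be verified by the following result of Hildebrand \cite[Theorem 2]{Hildebrand22}.

\begin{theorem} \label{thm:Hildebrand}
Let $f$ be a $C^3$ function on an open convex set $D \subset \R^{n-1}$, let $\nu \geq 2$, and $\gamma = \frac{\nu-2}{\sqrt{\nu-1}}$. Define
\[ G[h] = f''[h,h] - f'[h]^2, \qquad {\cal C}[h] = f'''[h,h,h] - 6f''[h,h]f'[h] + 4f'[h]^3.
\]
The function $\nu(f(x/t) - \log t)$ satisfies conditions (1) and (3) of Definition \ref{def:barrier} on $\{ (t,x) \mid t > 0,\ x/t \in D \}$ if and only if $G[h] > 0$ and $|{\cal C}[h]| \leq 2\gamma G[h]^{3/2}$ on $D$ for all $h \not= 0$.
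\end{theorem}

We need it in a form which measures the deviation from a quadric.

\begin{lemma} \label{lem:Q}
Let $\gamma \geq 0$, and let $Q: K^o \to (0,\infty)$ be a $C^3$ function which is homogeneous of degree 2 and tends to zero at $\partial K$. Suppose that for every $z \in K^o$ there is a linear complement of $\R z$ such that for all non-zero $h$ in this complement the derivatives of $t \mapsto Q(z+th)$ at $t = 0$ satisfy
\begin{equation} \label{Qcondition}
G := \frac{(Q')^2}{4Q^2} - \frac{Q''}{2Q} > 0, \qquad |Q'''| \leq 4\gamma QG^{3/2}.
\end{equation}
Then a multiple of $-\log Q$ is a barrier on $K$ with parameter at most $2 + \gamma + \gamma^2$.
\end{lemma}

\emph{Proof:}
Put $f = -\frac12\log Q$ and define $G[h]$, ${\cal C}[h]$ for all $h \in \R^n$ by the formulas of Theorem \ref{thm:Hildebrand}. Then $G[h]$ is the expression in \eqref{Qcondition}, and ${\cal C}[h] = -Q'''/(2Q)$. Homogeneity gives $f'[z] = -1$, $f''[z,\cdot] = -f'$, $f'''[z,\cdot,\cdot] = -2f''$. It follows that $G[h]$ and ${\cal C}[h]$ do not change if a multiple of $z$ is added to $h$, and so the choice of the complement is irrelevant. Apply Theorem \ref{thm:Hildebrand} to the restriction of $f$ to a compact section of $K$. It shows that $\nu f$ is a barrier for $\nu = 2 + \frac{\gamma^2}{2} + \gamma\sqrt{1+\gamma^2/4} \leq 2 + \gamma + \gamma^2$.
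\qed

\medskip

The next lemma is a simple explicit version of the observation on convex combinations in \cite{Hildebrand22}. It is not used later, but explains why our groups have to be non-compact.

\begin{lemma} \label{lem:compact}
If ${\cal G}$ is a compact group of automorphisms of $K$, then $\nu_{\cal G}(K) \leq \nuopt(K)^3$.
\end{lemma}

\emph{Proof:}
Let $F$ have parameter $\nu$, and let $\pi_z(h) = \inf\{ t > 0 \mid tz \pm h \in K \}$. Writing $2h = (tz+h) - (tz-h)$ and using \eqref{standard}, we get $\pi_z(h) \leq \|h\|_z \leq \nu\pi_z(h)$. The same holds for every barrier $F \circ g$. The Haar average $\bar F$ of these barriers hence satisfies
\[ |\bar F'''(z)[h,h,h]| \leq 2\nu\pi_z(h)\bar F''(z)[h,h] \leq 2\nu(\bar F''(z)[h,h])^{3/2}.
\]
Thus $\nu^2\bar F$ is an invariant barrier with parameter $\nu^3$.
\qed

\section{Smoothing on hyperbolic space} \label{sec:smoothing}

Let $k \geq 2$. On $\R^{k+1}$ put $\langle X,Y \rangle = X_0Y_0 - \sum_{i=1}^k X_iY_i$ and $q(X) = \langle X,X \rangle$. Let $L = \{ X \mid q(X) \geq 0,\ X_0 \geq 0 \}$ be the Lorentz cone and $\Hy = \{ x \in L \mid q(x) = 1 \}$ the hyperbolic space, with base point $o = (1,0,\dots,0)$ and distance $d$ given by $\cosh d(x,y) = \langle x,y \rangle$. Geodesics always have unit speed, and so are of the form $\psi(t) = x\cosh t + h\sinh t$ with $\langle x,h \rangle = 0$, $q(h) = -1$. Every $x \in \Hy$ defines a Euclidean norm $|Y|_x = (2\langle x,Y \rangle^2 - q(Y))^{1/2}$ on $\R^{k+1}$, and
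\[ |\langle Y,Z \rangle| \leq |Y|_x|Z|_x, \qquad |Y|_y \leq e^{d(x,y)}|Y|_x \leq 2\langle x,y \rangle|Y|_x.
\]
Functions on $\Hy$ are extended to $L^o$ as homogeneous functions of degree 0.

\begin{definition}
For a $C^3$ function $a$ on $\Hy$ let $[a]_j$ be the supremum of $|(a \circ \psi)^{(j)}|$ over all geodesics $\psi$. For $0 < \eta \leq M$ we say that $a$ is of \emph{class} $(\eta,M)$ if $[a]_1,[a]_2 \leq \eta$ and $[a]_3 \leq M$.
\end{definition}

If $\langle x,h \rangle = 0$ and $q(h) = -1$, then $x + th$ is a multiple of $\psi(\operatorname{artanh} t)$. Hence for every $\xi$ with $\langle x,\xi \rangle = 0$ the function $\beta(t) = a(x + t\xi)$ obeys
\begin{equation} \label{lines}
|\beta'(0)| \leq [a]_1|\xi|_x, \qquad |\beta''(0)| \leq [a]_2|\xi|_x^2, \qquad |\beta'''(0)| \leq ([a]_3 + 2[a]_1)|\xi|_x^3.
\end{equation}

The first smoothing procedure averages along geodesics which lead to a fixed point at infinity. This device is familiar from proofs of the amenability of boundary actions.

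\begin{lemma} \label{lem:flow}
Let $a$ be of class $(\eta,M)$ and $T \geq 0$. Then there is a function $b$ of class $(C\eta,C(\eta + e^{-3T}M))$ such that $|b - a| \leq \eta(T+1)$.
\end{lemma}

\emph{Proof:}
Use horospherical coordinates $(y,r) \in \R^{k-1} \times \R$, in which the metric is $e^{-2r}|dy|^2 + dr^2$. For a unit vector $u \in \R^{k-1}$ let $\partial_u$ be the derivative in the direction $(u,0)$. We claim that
\begin{equation} \label{horo}
e^{ir}|\partial_u^i\partial_r^ja(y,r)| \leq \begin{cases} C\eta, & i+j \in \{1,2\}, \\ CM, & i+j = 3, \end{cases}
\end{equation}
and that conversely such bounds for all $u$ imply class $(C\eta,CM)$. The maps $(y,r) \mapsto (y_0 + e^{r_0}y,r_0+r)$ are isometries, so it is enough to compare the two kinds of bounds at the origin. Every geodesic through the origin lies in one of the totally geodesic planes $\R u \times \R$. In such a plane the claim is the chain rule for a fixed change of two coordinates, from normal to horospherical ones. The constants are therefore independent of $k$.

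Fix a smooth probability density $\varrho$ supported in $(0,1)$ and put
\[ b(y,r) = \int a(y,r+T+\tau)\varrho(\tau)\,d\tau.
\]
The $r$-lines are geodesics, whence $|b-a| \leq \eta(T+1)$. By \eqref{horo} we have $e^{ir}|\partial_u^i\partial_r^jb| \leq C\eta$ for $i+j \in \{1,2\}$. The same bound holds if $i+j = 3$ and $j \geq 1$, because one derivative in $r$ can be moved to $\varrho$. Finally, $e^{3r}|\partial_u^3b| \leq Ce^{-3T}M$.
\qed

\medskip

The second procedure involves no choice, and loses a factor $\sqrt{k}$ in the third derivative. Its first step is a variant of the Lasry--Lions regularization \cite{LasryLions86}, see also \cite{AzagraFerrera15}. That third derivatives behave worse than second ones in high dimension is a phenomenon found by Nemirovskii and Semenov \cite{NemSem73}.

\begin{lemma} \label{lem:regularize}
To every 1-Lipschitz function $a_0$ on $\Hy$ one can assign a $C^{\infty}$ function ${\cal R}a_0$ of class $(C,C\sqrt{k})$ with $|{\cal R}a_0 - a_0| \leq C$, in such a way that ${\cal R}$ commutes with isometries of $\Hy$ and with the addition of constants.
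\end{lemma}

\emph{Proof:}
Define
\[ w(y) = \min_{z \in \Hy}\,(a_0(z) + \langle z,y \rangle), \qquad u(x) = \max_{y \in \Hy}\,(w(y) - 8\langle x,y \rangle).
\]
From $\cosh d \geq 1 + d^2/2$ we see that $a_0 + \frac12 \leq w \leq a_0 + 1$, that the minimum is attained and only at points with $d(z,y) \leq 2$, and that the maximum is attained and only at points with $d(x,y) \leq \frac12$. In particular, $w$ and $u$ are continuous and $|u - a_0| \leq 8$.

Fix $x$ and a maximizer $y$, and let ${\cal Z}$ be the compact set of minimizers for $w(y)$. There is a point $Z$ in the convex hull of ${\cal Z}$ in $\R^{k+1}$ such that $8x - Z$ is a multiple of $y$. Otherwise separation would give a vector $h$ tangent at $y$ with $\langle z - 8x,h \rangle > 0$ for all $z \in {\cal Z}$. By the formula for the directional derivative of a minimum, $w - 8\langle x,\cdot \rangle$ would then increase in the direction $h$. Thus $8x - Z = \alpha y$ with $\alpha = 8\langle x,y \rangle - \langle Z,y \rangle \geq 8 - \cosh 2 > 4$.

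For all $y' \in \Hy$ we have $w(y') \leq w(y) + \langle Z,y'-y \rangle$. For $x' \in \Hy$ close to $x$ we have $8x' - Z \in L^o$, and hence $\langle 8x'-Z,y' \rangle \geq \sqrt{q(8x'-Z)}$. It follows that
\[ w(y) - 8\langle x',y \rangle \leq u(x') \leq w(y) - \langle Z,y \rangle - \sqrt{64 - 16\langle x',Z \rangle + q(Z)}.
\]
At $x' = x$ both inequalities are equalities and the root equals $\alpha$. Moreover, $|y|_x,|Z|_x \leq C$.

Let now $\psi$ be any smooth curve in $\Hy$ with $|\psi'|_{\psi} \leq R$ and $|\psi''|_{\psi} \leq R^2$. By the above, $u \circ \psi$ is touched at every point from both sides by smooth functions whose first and second derivatives at this point are $O(R)$ and $O(R^2)$. Hence $u \circ \psi + CR^2t^2$ is convex and $u \circ \psi - CR^2t^2$ is concave. Therefore $u \circ \psi$ is differentiable, and
\begin{equation} \label{C11}
|(u \circ \psi)'| \leq CR, \qquad (u \circ \psi)' \mbox{ is $CR^2$-Lipschitz.}
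\end{equation}

Let $\kappa(x,\cdot)$ be the probability density on $\Hy$ proportional to $e^{-k\langle x,\cdot \rangle}$, and put
\[ {\cal R}a_0(x) = \int u(y)\kappa(x,y)\,dy.
\]
This function is $C^{\infty}$, and ${\cal R}$ has the required commutation properties. Fix $x$ and let $\mathbb E$ denote the expectation with respect to $\kappa(x,\cdot)$. The variable $s = \langle x,y \rangle \geq 1$ has a density proportional to $(s^2-1)^{k/2-1}e^{-ks}$. Integrating the derivative of $s^m(s^2-1)^{k/2}e^{-ks}$ gives
\[ \mathbb E\,s^m(s^2-1) = \mathbb E\,s^{m+1} + \frac{m}{k}\mathbb E\,s^{m-1}(s^2-1),
\]
and so $\mathbb Es^{m+2} \leq (m+2)\mathbb Es^{m+1}$ for $m \geq 0$. In view of $(\mathbb Es)^2 \leq \mathbb Es^2$ this yields $\mathbb Es \leq 2$ and $\mathbb Es^5 \leq 240$. In particular, $|{\cal R}a_0 - a_0| \leq 10$.

A geodesic through $x$ with velocity $h$ can be written as $t \mapsto g_tx$ with isometries $g_t = e^{tB}$, where $B$ exchanges $x$ and $h$ and vanishes on their orthogonal complement. For $y \in \Hy$ we have $|By|_y,|B^2y|_y \leq 2s|y|_x \leq 3s^2$. Hence \eqref{C11} applies to the curve $t \mapsto g_ty$ with $R = 3s^2$. The function $\varphi(t) = {\cal R}a_0(g_tx)$ satisfies $\varphi(t+\tau) = \int u(g_ty)\kappa(g_{\tau}x,y)\,dy$. The value and the derivative at $\tau = 0$ give
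\[ \varphi(t) = \mathbb E\,u(g_ty), \qquad \varphi'(t) = -k\,\mathbb E\,\langle h,y \rangle u(g_ty).
\]
The first formula shows that $|\varphi'|,|\varphi''| \leq C$. The second shows that $|\varphi'''| \leq Ck\,\mathbb E\,|\langle h,y \rangle|s^4$. By rotational symmetry the conditional expectation of $|\langle h,y \rangle|$ given $s$ is at most $s/\sqrt{k}$. Thus $|\varphi'''| \leq C\sqrt{k}$.
\qed

\section{Construction of barriers} \label{sec:construction}

For a function $a$ on $\Hy$ define
\[ Q_a(X,v) = q(X) - e^{-2a(X)}v^2, \qquad X \in L^o,\ v \in \R,
\]
and let $K_a \subset \R^{k+2}$ be the closure of the set $\{ Q_a > 0 \}$. For constant $a$ this is a Lorentz cone.

\begin{theorem} \label{thm:upper}
There is an absolute constant $\theta_0 > 0$ such that the following holds. Let $0 < \eta \leq \theta \leq \theta_0$ and let $a$ be of class $(\eta,M)$. Then $K_a$ is a regular convex cone, and it has a barrier with parameter at most $2 + \gamma + \gamma^2$, where
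\[ \gamma = C\left( \theta + M\sqrt{\eta/\theta} \right).
\]
For $\theta = \eta$ this barrier is a multiple of $-\log Q_a$.
\end{theorem}

At a point where $Q_a/q = s$, the third derivative of $a$ contributes about $M\sqrt{s}$ to $\gamma$. It is hence harmless near the boundary. Deeper in the cone we may replace $a$ by a smoother function, provided the error stays below $\theta s$.

\medskip

\emph{Proof:}
The function $\omega = e^a\sqrt{q}$ is homogeneous of degree 1. For $x \in \Hy$ and a unit tangent vector $h$ we have $\omega(x+th) = e^{\beta(t)}\sqrt{1-t^2}$, where $\beta(t) = a(x+th)$. The second derivative at $t = 0$ is $e^{\beta}(\beta'' + \beta'^2 - 1)$, which is negative by \eqref{lines}. Hence $\omega$ is concave. It tends to zero at $\partial L$, because $\omega(X) \leq e^{a(o)}(2X_0)^{\eta}q(X)^{(1-\eta)/2}$. Therefore $K_a = \{ (X,v) \mid X \in L,\ |v| \leq \omega(X) \}$ is a regular convex cone with interior $\{ Q_a > 0 \}$, and $Q_a$ tends to zero at its boundary.

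\medskip

\emph{Definition of the barrier.} Put $\mu = \theta + M\sqrt{\eta/\theta}$, and let $J \geq 0$ be the integer with $4^J \leq \theta/\eta < 4^{J+1}$. Let $b_J = a$, and for $0 \leq j < J$ let $b_j$ be the function given by Lemma \ref{lem:flow} for $T = J-j$. Since $T+1 \leq 4^T$ and $e^{-3T} \leq 2^{-T}$, we have
\begin{equation} \label{levels}
|b_j - a| \leq \theta4^{-j}, \qquad [b_j]_1,[b_j]_2 \leq C\eta \leq C\theta4^{-j}, \qquad [b_j]_3 \leq C\mu2^j.
\end{equation}
Write $Q_j = Q_{b_j}$, $S_j = Q_j/q$, $S = Q_a/q$. On $K_a^o$ we have $0 < S \leq 1$ and $|S_j - S| \leq 3\theta4^{-j}$. Fix a smooth function $\zeta: \R \to [0,1]$ which equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$, and define
\[ Q = Q_0 + \sum_{i=1}^J \zeta(4^iS_i)(Q_i - Q_{i-1}).
\]
This function is $C^3$ and homogeneous of degree 2. If $\theta = \eta$, then $J = 0$ and $Q = Q_a$. We show that $Q$ satisfies the conditions of Lemma \ref{lem:Q} with $\gamma = C\mu$.

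\medskip

\emph{Localization.} Fix $z = (x,v) \in K_a^o$. By homogeneity we may take $x \in \Hy$. Let $s = S(z)$, and let $j$ be the largest index in $\{0,\dots,J\}$ with $4^js < 3$. For small $\theta_0$ we have $4^iS_i(z) < 1$ if $i < j$ and $4^iS_i(z) > 2$ if $i > j$. Hence near $z$
\begin{equation} \label{localQ}
Q = Q_j + (1 - \zeta(4^jS_j))(Q_{j-1} - Q_j),
\end{equation}
where the second term is absent for $j = 0$. If $4^js < \frac34$, then $j = J$, the second term is absent as well, and $Q = Q_a$ near $z$. Otherwise $4^{-j} \leq \frac43s$. In both cases \eqref{levels} shows that each function $b \in \{ b_{j-1},b_j \}$ which actually occurs in \eqref{localQ} satisfies
\begin{equation} \label{localb}
|b-a|,\ [b-a]_1 \leq C\theta s, \qquad [b]_1,[b]_2 \leq C\theta, \qquad [b]_3 \leq C\mu s^{-1/2}.
\end{equation}

\medskip

\emph{Comparison with a quadric.} Adding the same constant to all $b_i$ amounts to a rescaling of the last coordinate. We may thus assume $a(x) = 0$, so that $v^2 = 1-s$. As complement of $\R z$ we take the space of vectors $h = (\xi,w)$ with $\langle x,\xi \rangle = 0$. Put $|\xi| = |\xi|_x$, $\tilde w = w - v\,a'(x)[\xi]$, and normalize $h$ by
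\[ \frac{|\xi|^2}{s} + \frac{\tilde w^2}{s^2} = 1.
\]
Then $|\xi| \leq \sqrt{s}$, $|\tilde w| \leq s$, $|w| \leq 2\sqrt{s}$. We compare $Q(z+th)$ with the polynomial
\[ P(t) = 1 - |\xi|^2t^2 - (v + \tilde wt)^2 = s - 2v\tilde wt - (|\xi|^2 + \tilde w^2)t^2.
\]
Call a function of $t$ \emph{small} if at $t = 0$ its derivatives of orders $0,1,2$ are $O(\theta s)$ and its third derivative is $O(\mu s)$. Call it \emph{tame} if these derivatives are $O(1)$ and $O(1+\mu)$, respectively. Since $\theta \leq \min(1,\mu)$, the product of a small and a tame function is small. Products of tame functions are tame, and so are their compositions with $\zeta$. A small function is tame even after division by $s$.

Let $b$ be as in \eqref{localb} and $\beta(t) = b(x+t\xi)$. By \eqref{lines} we have at $t = 0$
\[ \beta = O(\theta s), \quad \beta' = a'(x)[\xi] + O(\theta s) = O(\theta\sqrt{s}), \quad \beta'' = O(\theta s), \quad \beta''' = O(\mu s).
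\]
Consider $E(t) = e^{-\beta(t)}(v + wt) - (v + \tilde wt)$. At $t = 0$
\begin{align*}
E &= v(e^{-\beta}-1), & E'' &= e^{-\beta}\big( v(\beta'^2 - \beta'') - 2w\beta' \big), \\
E' &= e^{-\beta}(w - v\beta') - \tilde w, & E''' &= e^{-\beta}\big( v(3\beta'\beta'' - \beta'^3 - \beta''') + 3w(\beta'^2 - \beta'') \big).
\end{align*}
Hence $E$ is small, and so is $Q_b(z+th) - P(t) = -E \cdot (2(v+\tilde wt) + E)$. The function $P/s$ is tame and $4^js < 3$. Therefore $4^jS_j(z+th) = 4^jQ_j(z+th)/(1 - |\xi|^2t^2)$ is tame. Now \eqref{localQ} shows that $Q(z+th) - P(t)$ is small.

In particular, $Q(z) = (1+O(\theta))Q_a(z)$. For small $\theta_0$ the function $Q$ is thus positive and tends to zero at $\partial K_a$. Further, $Q''' = O(\mu s)$, and
\[ G = \frac{v^2\tilde w^2}{s^2} + \frac{|\xi|^2 + \tilde w^2}{s} + O(\theta) = 1 + O(\theta).
\]
This proves \eqref{Qcondition} with $\gamma = C\mu$.
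\qed

\section{Construction of the symmetry group} \label{sec:group}

Third derivatives are detected by third differences along quadruples of equally spaced points. For a function $b$ and a quadruple $\ell = (\ell_0,\ell_1,\ell_2,\ell_3)$ put
\[ \Delta^2_{\ell}b = b(\ell_3) - b(\ell_2) - b(\ell_1) + b(\ell_0), \qquad \Delta^3_{\ell}b = b(\ell_3) - 3b(\ell_2) + 3b(\ell_1) - b(\ell_0).
\]
We first construct a finite system of quadruples on which the signs of the third differences cannot be prescribed, not even approximately.

\begin{lemma} \label{lem:configuration}
For every integer $N \geq 1$ there are a finite set $V$ of \emph{points} with $|V| \leq e^{CN}$, a set $\Lambda$ of quadruples of distinct points, called \emph{lines}, and signs $\sigma_{\ell} = \pm1$, $\ell \in \Lambda$, such that
\begin{itemize}
\item[(i)] for $i = 0,\dots,3$, every point is the $i$-th entry of exactly 40 lines,
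\item[(ii)] the bipartite incidence graph of points and lines is connected and has no cycle of length at most $4N$,
\item[(iii)] for every $b: V \to \R$, at least a quarter of the lines satisfy $\sigma_{\ell}\Delta^3_{\ell}b \leq 0$.
\end{itemize}
\end{lemma}

\emph{Proof:}
We use the construction of graphs of large girth by Margulis \cite{Margulis82}. Take a graph with one point vertex and 40 line vertices, each joined to the point vertex by four edges labelled $0,\dots,3$. Its fundamental group is free of rank 120. Fix an embedding of this group into $SL(2,\mathbb Z)$. The entries of words of length at most $4N$ are bounded by $e^{CN}$. Hence there is a modulus, also bounded by $e^{CN}$, modulo which no non-trivial such word is the identity. The kernel of the reduction defines a connected covering graph with at most $e^{CN}$ sheets and without cycles of length at most $4N$. This graph is the incidence graph of a system satisfying (i) and (ii), and $|\Lambda| = 40|V|$.

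The hyperplanes $\Delta^3_{\ell}b = 0$ cut $\R^V$ into at most $\sum_{i \leq |V|} \binom{|\Lambda|}{i} \leq (40e)^{|V|}$ open cells. If some $b$ violates (iii), then so does a nearby $b$ in an open cell. Choose the signs independently and uniformly. By Hoeffding's inequality, they agree with the sign pattern of a given cell on more than $\frac34|\Lambda|$ lines with probability at most $e^{-|\Lambda|/8} = e^{-5|V|}$. Since $40e < e^5$, property (iii) holds with positive probability.
\qed

\medskip

Let ${\cal T}$ be the universal covering tree of the incidence graph and $\Gamma$ its group of deck transformations, a finitely generated free group. We speak of points, lines, and signs also in ${\cal T}$. For points $p,p'$ of ${\cal T}$ let $m(p,p')$ be the number of lines on the path between them.

We now place ${\cal T}$ in $\Hy$ with steps of length about $k^{-1/2}$. Discrete free groups with displacement of this order were exhibited by M.~Kapovich, see \cite[Prop.~5.2]{Belolipetsky14}. The principle there is that successive steps are orthogonal. We obtain approximate orthogonality by a random choice.

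\begin{lemma} \label{lem:embedding}
There is an absolute constant $B$ such that for $\epsilon = B/\sqrt{k} \leq \frac16$ there exist a system as in Lemma \ref{lem:configuration}, a homomorphism $\rho$ from $\Gamma$ to the isometry group of $\Hy$, and a map $p \mapsto x(p)$ from the points of ${\cal T}$ to $\Hy$ with the following properties:
\begin{itemize}
\item $x(gp) = \rho(g)x(p)$ for all $g \in \Gamma$,
\item for every line $\ell$ of ${\cal T}$ there is a geodesic $\psi_{\ell}$ with $x(\ell_i) = \psi_{\ell}(i\epsilon)$, $i = 0,\dots,3$,
\item for all points $p,p'$ of ${\cal T}$
\begin{equation} \label{quasi}
\tfrac14\epsilon^2m(p,p') - C \leq d(x(p),x(p')) \leq 5\epsilon^2m(p,p') + C.
\end{equation}
\end{itemize}
\end{lemma}

\emph{Proof:}
The space $\Hy$ satisfies Gromov's four point inequality \cite{GhysHarpe90}
\begin{equation} \label{fourpoint}
d(x_1,x_2) + d(x_3,x_4) \leq \max\big( d(x_1,x_3) + d(x_2,x_4),\ d(x_1,x_4) + d(x_2,x_3) \big) + \delta_0.
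\end{equation}
The constant $\delta_0$ is absolute, because four points span at most three dimensions. Apply Lemma \ref{lem:configuration} with $N = \lceil 100(1+\delta_0)\epsilon^{-2} \rceil$ and put $\tau = \epsilon^2N$. Then $100(1+\delta_0) \leq \tau \leq C$.

Let $T$ be the translation by $\epsilon$ along a fixed geodesic through $o$. Choose independent Haar distributed elements $R_{\ell,i}$, $\ell \in \Lambda$, $i = 0,\dots,3$, of the stabilizer $O(k)$ of $o$. Label the edge from $\ell$ to $\ell_i$ by $T^iR_{\ell,i}$ and the reversed edge by the inverse, and lift the labels to ${\cal T}$. Fix a vertex $w_0$ of ${\cal T}$. For every vertex $w$ let $D(w)$ be the product, from left to right, of the labels on the path from $w_0$ to $w$. Put $\rho(g) = D(gw_0)$ and $x(p) = D(p)o$. Then $D(gw) = \rho(g)D(w)$ and $x(\ell_i) = D(\ell)T^io$. This gives the first two properties. We show that the third holds with positive probability.

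Let $p_0,\dots,p_{2N}$ be the successive points on a path without backtracking in ${\cal T}$. Put $d_i = d(x(p_0),x(p_i))$ and $l_i = d(x(p_{i-1}),x(p_i)) \in \{ \epsilon,2\epsilon,3\epsilon \}$. The $l_i$ are not random, and the $d_i$ depend only on the labels along the path. By (ii) these labels are independent. Each step begins with a new factor $R_{\ell,j}^{-1}$, so its direction is uniform, given the previous steps. The law of cosines yields
\[ \cosh d_i = \cosh d_{i-1}\cosh l_i\,(1 + U_i\tanh d_{i-1}\tanh l_i),
\]
where the $U_i$ are independent and distributed as a coordinate of a uniform unit vector in $\R^k$. Since $3\epsilon \leq \frac12$, we get for all $m \leq 2N$
\[ \Big| \log\cosh d_m - \sum_{i=1}^m \log\cosh l_i \Big| \leq 6\epsilon\sum_{i=1}^{2N} |U_i|.
\]
The moments of $\sqrt{k}U_i$ are bounded by those of a standard Gaussian, and so $\mathbb Ee^{\sqrt{k}|U_i|} \leq 2e^{1/2} < 4$. The probability that $\sum_{i=1}^{2N} |U_i| > \epsilon N/200$ is hence at most $16^Ne^{-BN/200}$. Modulo $\Gamma$ there are at most $|V| \cdot 480^{2N} \leq e^{CN}$ paths, where $C$ does not depend on $B$. If $B$ is large enough, we can thus fix the rotations so that this event occurs for no path. In view of $0 \leq d - \log\cosh d \leq \log 2 \leq 0.01\tau$, every path without backtracking with $m \leq 2N$ steps then satisfies
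\begin{equation} \label{local}
\Big| d_m - \sum_{i=1}^m \log\cosh l_i \Big| \leq 0.04\tau, \qquad 0.4\epsilon^2 \leq \log\cosh l_i \leq 4.5\epsilon^2.
\end{equation}

For $m \leq N$ this gives $d_m \leq 5\tau$. The upper bound in \eqref{quasi} follows by subdividing the path.

The lower bound follows by the usual local-to-global argument. Let $p_0,p_1,\dots$ be a path of any length without backtracking, and put $y_i = x(p_{iN})$. By \eqref{local} we have $d(y_0,y_1) \geq \frac{\tau}{4}$ and
\[ d(y_{i-1},y_{i+1}) - \max\big( d(y_{i-1},y_i),d(y_i,y_{i+1}) \big) \geq 0.32\tau \geq \frac{\tau}{4} + \delta_0.
\]
Suppose that $d(y_0,y_i) \geq d(y_0,y_{i-1})$, and apply \eqref{fourpoint} to $y_0,y_i,y_{i-1},y_{i+1}$. The left-hand side exceeds the first term of the maximum by more than $\delta_0$. Hence the inequality holds with the second term, which gives $d(y_0,y_{i+1}) \geq d(y_0,y_i) + \frac{\tau}{4}$. By induction $d(y_0,y_i) \geq \frac{i\tau}{4}$ for all $i$, and so $d_m \geq \frac14\epsilon^2m - 6\tau$ for all $m$.
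\qed

\medskip

We can now define the cone. Since ${\cal T}$ is a tree, there is a function $A$ on its points, unique up to a constant, such that on every line
\begin{equation} \label{height}
A(\ell_0) = A(\ell_1) = A(\ell_2) = A(\ell_3) - \tfrac14\sigma_{\ell}\epsilon^2.
\end{equation}
By uniqueness, $A(gp) = A(p) + \chi(g)$ for a homomorphism $\chi: \Gamma \to \R$. By \eqref{quasi} we have $|A(p) - A(p')| \leq d(x(p),x(p')) + C$. Therefore
\[ a_0(y) = \inf_p\,\big( A(p) + d(y,x(p)) \big)
\]
is a finite 1-Lipschitz function on $\Hy$ with $|a_0(x(p)) - A(p)| \leq C$ and $a_0 \circ \rho(g) = a_0 + \chi(g)$. For $\eta > 0$ put $a = \eta{\cal R}a_0$. By Lemma \ref{lem:regularize} there is an absolute constant $C_1 \geq 1$ such that
\begin{equation} \label{aproperties}
a \mbox{ is of class } (C_1\eta,C_1\eta\sqrt{k}), \qquad |a(x(p)) - \eta A(p)| \leq C_1\eta, \qquad a \circ \rho(g) = a + \eta\chi(g).
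\end{equation}
From now on we assume $C_1\eta \leq \min(\theta_0,\frac14)$. Then $K_a$ is a regular convex cone. The linear maps
\[ (X,v) \mapsto (\rho(g)X,e^{\eta\chi(g)}v), \qquad g \in \Gamma,
\]
preserve $Q_a$, and so form a group ${\cal G}$ of automorphisms of $K_a$. Every non-trivial element of $\Gamma$ has unbounded orbits in ${\cal T}$. Hence $\rho$ is injective by \eqref{quasi}, and ${\cal G}$ is isomorphic to $\Gamma$.

\section{Bounds on invariant barriers} \label{sec:lower}

Partial minimization of a barrier has been used for lower bounds in \cite{ZhangFuDai26,PirauHildebrand26}. We use it after adding a linear term. Let $F$ be a barrier on $K_a$ with parameter $\nu$. For $X \in L^o$ and $\lambda \geq 0$ put
\[ \Phi(X,\lambda) = \min_v\,(F(X,v) - \lambda v).
\]
The minimizer $v = v(X,\lambda)$ is unique, it is $C^2$ by the implicit function theorem, and $\partial\Phi/\partial\lambda = -v$.

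\begin{lemma} \label{lem:partial}
For $x \in \Hy$ we have $\lambda e^{a(x)} - \nu \leq \lambda v(x,\lambda) \leq \lambda e^{a(x)}$. The function $\Phi(\cdot,0)$ is $\nu$-Lipschitz on $\Hy$. If $0 \leq \lambda v \leq 8\nu$ on a segment of a geodesic $\psi$, then on this segment $\varphi(t) = \Phi(\psi(t),\lambda)$ is $C^3$, and $W = \varphi'' + 10\nu$ satisfies
\[ W \geq \nu, \qquad |W'| \leq 13W^{3/2}.
\]
\end{lemma}

\emph{Proof:}
Let $z = (X,v(X,\lambda))$, so that $F'(z)[(0,1)] = \lambda$. By \eqref{standard} we have $F'(z)[w-z] \leq \nu$ for all $w \in K_a$. For $X = x$ and $w = (x,e^{a(x)})$ this gives the lower bound on $\lambda v$. The upper bound holds because $z \in K_a$.

Put $\Psi = \Phi(\cdot,\lambda)$. For $h \in \R^{k+1}$ let $\hat h$ be the derivative of $z$ in the direction $h$. It is orthogonal to $(0,1)$ with respect to $F''(z)$. Hence
\[ \Psi'[h] = F'(z)[(h,0)], \qquad \Psi''[h,h] = F''(z)[\hat h,\hat h] = \min_{w \in \R} F''(z)[(h,w),(h,w)].
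\]
The second expression is $C^1$ in $X$, and by the same orthogonality $\Psi'''[h,h,h] = F'''(z)[\hat h,\hat h,\hat h]$. Thus $\Psi$ is convex and satisfies condition (3) of Definition \ref{def:barrier}. From \eqref{standard} we get $\Psi'[X] = -\nu - \lambda v$ and $\Psi''[X,X] \leq \nu$.

Let $X = \psi(t)$. The vectors $(\psi \pm \psi',0)$ lie in $K_a$, whence $|\varphi'| = |\Psi'[\psi']| \leq -\Psi'[\psi] = \nu + \lambda v$. For $\lambda = 0$ this is the Lipschitz bound. Put $H = \Psi''[\psi',\psi']$. Since $\psi'' = \psi$, we have
\[ \varphi'' = H - \nu - \lambda v, \qquad \varphi''' = \Psi'''[\psi',\psi',\psi'] + 3\Psi''[\psi',\psi] + \Psi'[\psi'].
\]
It follows that $W \geq H + \nu \geq 1$ and $|W'| \leq 2H^{3/2} + 3\sqrt{H\nu} + 9\nu \leq 13W^{3/2}$.
\qed

\begin{theorem} \label{thm:lower}
Let $K_a$ and ${\cal G}$ be as in Section \ref{sec:group}. Every ${\cal G}$-invariant barrier on $K_a$ has parameter $\nu \geq c\eta^2k$.
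\end{theorem}

\emph{Proof:}
On the points of ${\cal T}$ define
\[ \lambda(p) = 4\nu e^{-\eta A(p)}, \qquad u_0(p) = \Phi(x(p),0), \qquad u_1(p) = \Phi(x(p),\lambda(p)).
\]
By invariance, for each $g \in \Gamma$ the difference $\Phi(\rho(g)X,e^{-\eta\chi(g)}\lambda) - \Phi(X,\lambda)$ depends neither on $X$ nor on $\lambda$. Hence $g$ changes $u_0$ and $u_1$ by the same constant, and $b = u_1 - u_0$ descends to a function on $V$. We shall find a line on which property (iii) applies to $b$ and the second derivatives of $\Phi$ are $O(\nu)$.

Fix a lift to ${\cal T}$ of every line $\ell \in \Lambda$. For $t \in [0,3\epsilon]$ put
\[ \varphi_{\ell,0}(t) = \Phi(\psi_{\ell}(t),0), \qquad \varphi_{\ell,1}(t) = \Phi(\psi_{\ell}(t),\lambda(\ell_0)), \qquad W_{\ell,i} = \varphi_{\ell,i}'' + 10\nu.
\]
By \eqref{aproperties} we have $|a(\psi_{\ell}(t)) - \eta A(\ell_j)| \leq 2C_1\eta < \log 2$ for all $j$. For $\lambda$ between $\lambda(\ell_0)$ and $\lambda(\ell_3)$ we thus have $2\nu \leq \lambda e^a \leq 8\nu$ on this segment, and by Lemma \ref{lem:partial}
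\begin{equation} \label{force}
\nu \leq \lambda v \leq 8\nu.
\end{equation}
In particular, the lemma applies to both functions $W_{\ell,i}$. Denote by $\Delta^2\varphi$, $\Delta^3\varphi$ the differences of $\varphi$ along $(0,\epsilon,2\epsilon,3\epsilon)$. We have $u_0(\ell_j) = \varphi_{\ell,0}(j\epsilon)$ for all $j$, and $u_1(\ell_j) = \varphi_{\ell,1}(j\epsilon)$ for $j \leq 2$. The derivative of $\Phi$ with respect to $\log\lambda$ is $-\lambda v$. Hence \eqref{height} and \eqref{force} give
\begin{equation} \label{jump}
u_1(\ell_3) = \varphi_{\ell,1}(3\epsilon) + \sigma_{\ell}r_{\ell}, \qquad \tfrac14\eta\epsilon^2\nu \leq r_{\ell} \leq 2\eta\epsilon^2\nu.
\end{equation}

\medskip

\emph{Second differences.} Consider the directed graph on $V$ with the $2|\Lambda|$ arcs $\ell_1 \to \ell_0$ and $\ell_2 \to \ell_3$. The increment of $u_0$ along an arc does not depend on its lift, and the sum of all increments is $\sum_{\ell} \Delta^2_{\ell}u_0$. By (i) the in-degree of every vertex equals its out-degree, so the arcs can be partitioned into closed walks. Take such a walk, with $m$ arcs and total increment $I$, repeat it $j$ times, and lift it to ${\cal T}$. The Lipschitz bound of Lemma \ref{lem:partial} and \eqref{quasi} give $jI \leq \nu(5\epsilon^2jm + C)$. Letting $j \to \infty$ we get $I \leq 5\nu\epsilon^2m$. Therefore
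\[ \sum_{\ell \in \Lambda} \Delta^2_{\ell}u_0 \leq 10\nu\epsilon^2|\Lambda|.
\]
The same holds for $u_1$, because $\sum_{\ell} \Delta^2_{\ell}b = 0$ by (i). With \eqref{jump} we obtain
\[ \sum_{\ell \in \Lambda} (\Delta^2\varphi_{\ell,0} + \Delta^2\varphi_{\ell,1}) \leq 22\nu\epsilon^2|\Lambda|.
\]
Now $\Delta^2\varphi = \int_0^{\epsilon}\int_0^{2\epsilon} \varphi''(s+t)\,ds\,dt \geq 2\epsilon^2\min\varphi''$. The positive numbers $\min W_{\ell,0} + \min W_{\ell,1}$ hence have mean at most $31\nu$, and fewer than a quarter of them exceed $124\nu$. By (iii) there is a line $\ell$ with
\[ \sigma_{\ell}\Delta^3_{\ell}b \leq 0, \qquad \min W_{\ell,0} \leq 124\nu, \qquad \min W_{\ell,1} \leq 124\nu.
\]

\medskip

\emph{Third differences.} If $40\epsilon > (124\nu)^{-1/2}$, then $\nu \geq c\epsilon^{-2} \geq c\eta^2k$ and we are done. Otherwise we use that $W_{\ell,i}^{-1/2}$ is Lipschitz with constant $\frac{13}{2}$, and so varies by less than $20\epsilon$ on $[0,3\epsilon]$. It follows that $W_{\ell,i} \leq 496\nu$ on the whole interval, and hence $|\Delta^3\varphi_{\ell,i}| \leq \epsilon^3\max|W_{\ell,i}'| \leq C\epsilon^3\nu^{3/2}$. By \eqref{jump}
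\[ 0 \geq \sigma_{\ell}\Delta^3_{\ell}b = r_{\ell} + \sigma_{\ell}(\Delta^3\varphi_{\ell,1} - \Delta^3\varphi_{\ell,0}) \geq \tfrac14\eta\epsilon^2\nu - C\epsilon^3\nu^{3/2}.
\]
Thus $\nu \geq c\eta^2\epsilon^{-2}$, and the claim follows from $\epsilon = B/\sqrt{k}$.
\qed

\medskip

It remains to choose the parameters.

\medskip

\emph{Proof} (of Theorem \ref{thm:main}):
Let $k = n-2$, with $n_0$ so large that $k \geq 2$ and $B/\sqrt{k} \leq \frac16$. For a small absolute constant $c_1 \leq \min(\theta_0,\frac14)$ put
\[ \theta = c_1\min(\delta,1), \qquad \eta = \frac{c_1}{2C_1}\min(\delta,\delta^{1/3})\,k^{-1/3}.
\]
Since $\delta \leq n \leq 8k$, we have $C_1\eta \leq \theta$. Let $K = K_a$ and ${\cal G}$ be as in Section \ref{sec:group}. By \eqref{aproperties} and Theorem \ref{thm:upper}, $\nuopt(K) \leq 2 + \gamma + \gamma^2$ with
\[ \gamma \leq C\left( \theta + \sqrt{(C_1\eta)^3k/\theta} \right) \leq Cc_1\min(\delta,\sqrt{\delta}).
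\]
If $c_1$ is small enough, then $\gamma + \gamma^2 \leq \delta$.

The quantities $\eta^2k$ and $\Theta$ agree up to absolute factors. Theorem \ref{thm:lower} hence gives $\nuinv(K) \geq \nu_{\cal G}(K) \geq c\,\Theta$. Finally, Theorem \ref{thm:upper} with $C_1\eta$ in place of both $\eta$ and $\theta$ shows that a multiple of $-\log Q_a$ is a barrier with parameter at most $C(1 + \eta^2k)$. This barrier is ${\cal G}$-invariant.
\qed

\medskip

\emph{Proof} (of Corollary \ref{cor:natural}):
A natural rule produces invariant barriers, so the first claim follows from Theorem \ref{thm:main}.

For the second, put $r(x) = \log\langle o,x \rangle$ and $a_R = \zeta(r/R)\,a$, with $\zeta$ as in Section \ref{sec:construction}. Along geodesics we have $|r'| \leq 1$ and $r'' = 1 - r'^2$. Hence for large $R$ the first three derivatives of the cutoff are $O(1/R)$, while $a = O(\eta R)$ on its support. Thus $a_R$ is of class $(C\eta,C\eta\sqrt{k})$. After enlarging $C_1$ accordingly, the preceding proof also gives $\nuopt(K_{a_R}) \leq 2+\delta$. The function $a_R$ is $C^{\infty}$ and has compact support in $\Hy$, so the boundary of $K_{a_R}$ is $C^{\infty}$ away from the origin. On the section $X_0 = 1$ the functions $e^{a_R}\sqrt{q}$ converge uniformly to $e^a\sqrt{q}$, by the bound on $\omega$ in the proof of Theorem \ref{thm:upper}. Therefore $K_{a_R}$ converges to $K_a$. By lower semi-continuity, for large $R$ the parameter of $F_{K_{a_R}}$ is at least half that of $F_{K_a}$.
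\qed

\section{Outlook} \label{sec:outlook}

We have shown that the optimal barrier parameter of a cone may be out of reach of every invariant barrier, and hence of every natural construction. In the examples a small amount of extra information is enough to close the gap, namely one boundary ray of $L$. A lower bound which is proven for invariant barriers therefore need not carry over to arbitrary ones, not even up to a dimension-free loss.

Two questions remain open. The first concerns the size of the gap. The exponent $\frac13$ is exact for our cones and groups, but we do not know whether it is the largest possible. For cones with bounded $\nuopt$ the worst case of $\nuinv$ lies between $cn^{1/3}$ and $n$. To go further by the present method one would need a function which satisfies \eqref{aproperties} and can be approximated better than Lemma \ref{lem:flow} guarantees.

The second concerns compact groups, which include the finite group considered in \cite{BCLL18}. Our theorem does not apply to them. By Lemma \ref{lem:compact} their cost is at most cubic, and we do not know whether it is bounded by a constant factor. One may also ask whether $\nuinv$ is bounded in terms of $\nuopt$ on semi-algebraic cones, whose automorphism groups have finitely many connected components.

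\end{document}
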